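# Stability and Collapse in Multi-Sector Stochastic Optimal Growth with Nonconvexities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nishimura, Rudnicki and Stachurski showed that a nonconvex one-sector stochastic growth model is either globally stable or globally collapsing, and asked whether their results on dynamics carry over to several sectors. We prove the dichotomy for any number of sectors and any discount factor, given an indecomposable input structure, boundary conditions on utility and technology, and i.i.d. multiplicative shocks with a positive density. Suppose also that, near the origin, technology is asymptotically concave with constant returns and substitutable inputs, and utility is asymptotically homogeneous of degree in $(0,1)$. For log-integrable shocks we then construct from the primitives an exponent whose sign, if nonzero, decides which alternative holds. Finally, a critical discount factor need not exist: with two sectors, stability and collapse can alternate any finite number of times as patience increases.

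*Journal of Economic Literature* Classifications C61, C62, O41

*Key words:* Optimal growth, multi-sector models, nonconvexities, stability, extinction

## 1 Introduction

Applications of the stochastic growth model of Brock and Mirman (1972) usually require the economy to settle into a stationary distribution. Many of them involve several goods, as in Long and Plosser (1983), or technologies with a range of increasing returns. Either feature can obstruct convergence. In deterministic models, nonconvexities create poverty traps (Dechert and Nishimura, 1983), and multi-sector technologies permit chaos (Boldrin and Montrucchio, 1986).

For one sector, Nishimura, Rudnicki and Stachurski (2006), henceforth NRS, proved that multiplicative shocks with a positive density leave just two outcomes: global stability and global collapse. They also showed that the outcome switches at most once as the discount factor rises, and gave a test based on the slope at zero of the unknown optimal policy. They left open whether these results extend to multi-sector models. That question is the subject of this paper.

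The one-sector theory has since been developed by Kamihigashi (2006, 2007), Zhang (2007) and Mitra and Roy (2006, 2023), among others. The last of these papers is the closest to ours. For bounded productivity it estimates the slope of the optimal policy at zero and obtains a condition for conservation of capital that depends on risk aversion, together with a converse for a specific class of utility and production functions. Ma and Toda (2021) find related formulas for saving at high wealth in income fluctuation problems.

With several sectors, Brock and Majumdar (1978) obtained stability under convexity and a curvature condition. The criteria of Kamihigashi and Stachurski (2014, 2026) apply in any dimension but require monotone dynamics, which multi-sector optimal policies need not generate. Benaïm and Schreiber (2019) decide persistence and extinction through growth rates at the boundary, for a given continuous law of motion on a compact space. Our law of motion is not given in advance and may be discontinuous.

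We prove three main results, all for i.i.d. shocks with a positive density.

1. The dichotomy holds for any number of sectors, under boundary conditions on utility and technology and an indecomposability condition on inputs (Proposition 4.1). It needs no convexity of technology, no differentiability and no monotonicity of the policy. Stability means convergence in total variation from almost every strictly positive state, and from every nonzero state if each good by itself can produce something. The dichotomy of NRS is contained in the one-sector case.
2. If the primitives have suitable homogeneous approximations at the origin (Assumption 3.1) and the shocks are log-integrable, then an exponent $\Lambda$ built from these data decides the outcome. The economy is stable if $\Lambda>0$, and collapses almost surely at rate $\Lambda$ if $\Lambda<0$ (Proposition 4.2).
3. With two sectors, any finite pattern of stability and collapse can occur along increasing discount factors, even when all primitives are concave (Proposition 4.3).

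The main work lies in identifying the optimal policy near the origin (Proposition 3.2). The natural approximating problem may have infinite value. We show that the value function then scales with an exponent set by discounting and technology, and that investment solves a nonlinear eigenvalue problem.

Some cases remain open. The criterion does not decide the case $\Lambda=0$. Assumption 3.1 also excludes essential inputs and infinite productivity at the origin, although the dichotomy itself allows both.

The model is set out in Section 2, optimal policies are studied in Section 3, and the results on dynamics are stated in Section 4. Section 5 and the appendix contain the proofs.

## 2 Outline of the Model

There are $d$ goods, indexed by $N:=\{1,\dots,d\}$. We write $|y|:=\sum_i|y_i|$ and $\Delta:=\{y\in\mathbb R^d_+:|y|=1\}$. The unit vectors are $e_i$, and $\mathbf 1:=\sum_ie_i$. Products of vectors are taken coordinatewise. The support of $y$ is $\operatorname{supp}y:=\{i:y_i>0\}$. The *face* of $I\subset N$ is the set of points with support $I$, and it carries Lebesgue measure of its own dimension.

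An agent holding $y\in\mathbb R^d_+$ chooses consumption $c$ and an input vector $k^i\in\mathbb R^d_+$ for each sector $i$. The feasible pairs of consumption and planned output are

$$\Gamma(y):=\Big\{(c,x)\in\mathbb R^{2d}_+:\ x_i\le f_i(k^i)\text{ for all }i,\text{ for some inputs with }c+\sum_ik^i\le y\Big\}.\tag{1}$$

If planned output at time $t$ is $x_t$, the next state is $y_{t+1}=\varepsilon_tx_t$. The shock $\varepsilon_t$ is observed after $x_t$ is chosen. Utility is $u(c)$ and the discount factor is $\varrho\in(0,1)$.

**Assumption 2.1** *The function $u$ is continuous, concave and nondecreasing on $\mathbb R^d_+$, with $u(0)=0$. It satisfies* (U1) *$[u(c+\tau e_i)-u(c)]/\tau\to\infty$ as $\tau\downarrow0$ whenever $c_i=0$.*

**Assumption 2.2** *Each $f_i\colon\mathbb R^d_+\to\mathbb R_+$ is continuous, nondecreasing and not identically zero. Moreover,* (F1) *$f_i(0)=0$;* (F2) *$f_i(k)/|k|\to0$ as $|k|\to\infty$; and* (F3) *$\liminf_{\tau\downarrow0}f_i(\tau k)/\tau>0$ whenever $f_i(k)>0$.*

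**Assumption 2.3** *The shocks are independent copies of a vector $\varepsilon$ with $\mathbb E\varepsilon=\mathbf 1$, whose density $\varphi$ on $\mathbb R^d_{++}$ is positive almost everywhere.*

These assumptions are maintained throughout. Shocks may be correlated across sectors. For $d=1$ the assumptions follow from those of NRS (Proposition 4.1), with $u$ and $f$ understood to be continuous at zero.

A policy is a Borel selection from $\Gamma$. We write $S(y)$ for its planned output, so that $y_{t+1}=\varepsilon_tS(y_t)$. By (F2) there is an $m<\infty$ such that

$$|x|\le|y|/2+m\ \text{ for }(c,x)\in\Gamma(y),\qquad\text{and hence}\qquad\mathbb E|y_t|\le|y_0|+2m.\tag{2}$$

A policy is optimal if it maximizes $\mathbb E\sum_t\varrho^tu(c_t)$ from every initial state.

## 3 Optimization

Let $V$ be the value function and put $W(x):=\mathbb EV(\varepsilon x)$. Here and below, $C$ is a finite positive constant that may change from line to line.

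**Lemma 3.1** *The function $V$ is continuous and nondecreasing, with $V(0)=0$ and $u(y)\le V(y)\le C(1+|y|)$. It satisfies*

$$V(y)=\max_{(c,x)\in\Gamma(y)}\{u(c)+\varrho W(x)\}.\tag{3}$$

*The correspondence $\Sigma$ of maximizers has a closed graph. Optimal policies exist, and they are the Borel selections from $\Sigma$.*

This is standard dynamic programming. Expressing consumption and inputs as shares of $y$, and $x_i$ as a fraction of $f_i(k^i)$, shows that $\Gamma$ is continuous and compact valued. By (2), the Bellman operator is a contraction in the supremum norm with weight $M+|y|$ once $\varrho(1+m/M)<1$.

### 3.1 Interiority

The goods that can be made from the goods in $I$ are

$$\Phi(I):=\{i\in N:\ f_i(k)>0\text{ for some }k\text{ with }\operatorname{supp}k\subset I\}.$$

Thus $\Phi(\emptyset)=\emptyset$ and $\Phi(N)=N$. Call $y$ *regular* if $\operatorname{supp}x=\Phi(\operatorname{supp}y)$ for every $(c,x)\in\Sigma(y)$. At a regular state, every good that can be produced is produced.

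**Proposition 3.1** *Under Assumptions 2.1–2.3 the following statements hold.*

1. *In each face, the regular states form a relatively open set of full measure.*
2. *If $\Phi(\operatorname{supp}y)\ne\emptyset$, then $x\ne0$ for every $(c,x)\in\Sigma(y)$.*
3. *Every state is regular if $u$ is bounded, each map $s\mapsto f_i(sk)$ is differentiable on $(0,\infty)$, and the total variation distance between the laws of $\varepsilon$ and $s\varepsilon$ is $O(1-s)$ as $s\uparrow1$.*

The last condition in Part 3 holds for lognormal shocks.

### 3.2 The policy near the origin

The next assumption is in force for the rest of this section. It is not needed for the dichotomy.

**Assumption 3.1** *The primitives satisfy the following conditions.*

(T1) *$f_i(k)/F_i(k)\to1$ as $k\to0$, where $F_i$ is continuous, concave, homogeneous of degree one and positive off the origin.*

(T2) *$[F_i(k+\tau e_j)-F_i(k)]/\tau\to\infty$ as $\tau\downarrow0$ whenever $k\ne0$ and $k_j=0$.*

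(T3) *$u(sc)/u(s\mathbf 1)\to U(c)$ locally uniformly as $s\downarrow0$, where $U$ is positive off the origin and homogeneous of degree $\alpha\in(0,1)$.*

For example, (T1) and (T2) hold if $f_i(k)=\phi_i\big((\sum_ja_{ij}k_j^{\eta_i})^{1/\eta_i}\big)$, where $a_{ij}>0$, $0<\eta_i<1$, and $\phi_i$ is S-shaped with $0<\phi_i'(0)<\infty$. When $d=1$, condition (T2) is vacuous.

Define $\Gamma_0$ by (1) with $F_i$ in place of $f_i$, and let

$$(Lv)(y):=\max_{(c,x)\in\Gamma_0(y)}\mathbb Ev(\varepsilon x).$$

Let $\mathscr H_\beta$ be the set of continuous, concave, nondecreasing functions on $\mathbb R^d_+$ that are homogeneous of degree $\beta$ and positive off the origin. The following eigenvalue problem is of a type familiar from risk-sensitive control (Howard and Matheson, 1972).

**Lemma 3.2** *Let $\beta\in(0,1]$.*

1. *There are $r(\beta)>0$ and $h_\beta\in\mathscr H_\beta$ with $Lh_\beta=r(\beta)h_\beta$.*
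2. *Let $v$ be continuous with $|y|^\beta/C\le v(y)\le C|y|^\beta$. If $Lv\le\mu v$ then $r(\beta)\le\mu$, and if $Lv\ge\mu v$ then $r(\beta)\ge\mu$. In particular, $r(\beta)$ is unique.*
3. *With $r(0):=1$, the function $\ln r$ is convex on $[0,1]$.*

Now define a pair $(b,\theta)$ as follows.

- If $\varrho r(\alpha)<1$, set $b:=1$ and $\theta:=\alpha$.
- If $\varrho r(\alpha)\ge1$, set $b:=0$ and let $\theta$ solve $\varrho r(\theta)=1$.

In the second case, Part 3 shows that there is exactly one solution in $[0,1]$, that it lies in $(0,\alpha]$, and that $\varrho r(1)>1$. The *tangent problem* is

$$v(y)=\max_{(c,x)\in\Gamma_0(y)}\{bU(c)+\varrho\,\mathbb Ev(\varepsilon x)\}.\tag{4}$$

**Lemma 3.3** *Equation (4) has a solution $v^*\in\mathscr H_\theta$. If $b=1$, it is the only continuous solution bounded in absolute value by a multiple of $|y|^\alpha$. If $b=0$, every continuous solution that is homogeneous of degree $\theta$ and positive off the origin is a multiple of $v^*$.*

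*In both cases the maximizing output $x=\sigma(y)$ is unique. The map $\sigma$ is continuous and homogeneous of degree one, and $\sigma(y)\in\mathbb R^d_{++}$ for $y\neq0$.*

**Proposition 3.2** *Let Assumptions 2.1–3.1 hold. Then $V(sy)/V(s\mathbf 1)\to v^*(y)/v^*(\mathbf 1)$ locally uniformly as $s\downarrow0$, and every optimal policy satisfies*

$$|S(y)-\sigma(y)|/|y|\to0\quad\text{as }y\to0.$$

Thus, when $\varrho r(\alpha)\ge1$, a poor agent allocates investment as if relative risk aversion were $1-\theta$. This number depends on the discount factor, which is the source of the reversals in Proposition 4.3.

## 4 Dynamics

Let $X_0$ be the set of regular states in $\mathbb R^d_{++}$, which is open and of full measure. Define the set $X$ of initial states by $X:=\mathbb R^d_+\setminus\{0\}$ if $\Phi(I)\ne\emptyset$ for every nonempty $I$, and $X:=X_0$ otherwise. The first case applies when $d=1$ and under Assumption 3.1. In the second case some states must be excluded, because they permit no production.

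**Definition 4.1** *Fix an optimal policy. A steady state is an invariant probability measure of $(y_t)$ with no mass at the origin. The economy is globally stable if it has exactly one steady state $\psi^*$, and the law of $y_t$ converges to $\psi^*$ in total variation for every $y_0\in X$. It is globally collapsing if $y_t\to0$ in probability for every $y_0\in\mathbb R^d_+$.*

Random initial states are covered by dominated convergence, so for $d=1$ these are the notions used by NRS.

**Assumption 4.1** *The input structure is indecomposable: there is an $n$ such that $\Phi^n(I)\in\{\emptyset,N\}$ for every $I\subset N$.*

Suppose, for instance, that each sector has a set of suppliers, and that the supplier graph is strongly connected and aperiodic. Assumption 4.1 holds if any one supplier suffices for production. It also holds if all suppliers are essential, as with Cobb–Douglas technologies. It is automatic when $d=1$ and under Assumption 3.1.

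**Proposition 4.1** *Let Assumptions 2.1–2.3 and 4.1 hold. For each $\varrho\in(0,1)$ and each optimal policy, either*

1. *the economy is globally stable, and $\psi^*$ is equivalent to Lebesgue measure on $\mathbb R^d_{++}$, or*
2. *the economy is globally collapsing.*

**Remark.** Assumption 4.1 cannot be dropped. Combine a stable and a collapsing one-sector economy, with additive utility and no input links. One good persists while the other tends to zero, so neither alternative holds.

We turn to the question of which alternative prevails.

**Assumption 4.2** *The logarithm of each coordinate of $\varepsilon$ is integrable.*

**Lemma 4.1** *Let Assumptions 3.1 and 4.2 hold, and let $\hat y_{t+1}=\varepsilon_t\sigma(\hat y_t)$ with $\hat y_0\ne0$. The Markov chain $\hat y_t/|\hat y_t|$ has a unique invariant probability $\nu$, and*

$$\Lambda:=\int_\Delta\mathbb E\ln|\varepsilon\sigma(\omega)|\,\nu(d\omega)=\lim_{t\to\infty}\frac1t\,\mathbb E\ln|\hat y_t|.\tag{5}$$

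The number $\Lambda$ depends only on $(F_i)$, $U$, $\varphi$ and $\varrho$.

**Proposition 4.2** *Let Assumptions 2.1–3.1 and 4.2 hold, and take any optimal policy.*

1. *If $\Lambda>0$, the economy is globally stable.*
2. *If $\Lambda<0$, then $t^{-1}\ln|y_t|\to\Lambda$ almost surely for every $y_0\ne0$. In particular, the economy is globally collapsing.*

The exponent can be bounded without solving (4). Let $\lambda$ be the maximal growth rate of the technology $\Gamma_0$. That is, $\lambda$ is the supremum of $\limsup_tt^{-1}\mathbb E\ln|\tilde y_t|$ over paths from $\tilde y_0=\mathbf 1$ generated by Borel selections from $\Gamma_0$.

**Corollary 4.1** *Under the hypotheses of Proposition 4.2,*

$$\frac{\lambda+\ln\varrho}{1-\theta}\le\Lambda\le\lambda.\tag{6}$$

*Hence the economy is globally stable if $\varrho>e^{-\lambda}$, and collapses almost surely if $\lambda<0$.*

With one sector everything is explicit.

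**Corollary 4.2** *Let $d=1$ and let Assumptions 2.1–2.3 and 4.2 hold. Suppose that $f(k)/k\to a\in(0,\infty)$ as $k\downarrow0$, and that $u(sc)/u(s)\to c^\alpha$ as $s\downarrow0$, where $0<\alpha<1$. Put $R:=a\varepsilon$. Then $\lambda=\mathbb E\ln R$ and*

$$\Lambda=\lambda+\frac{\min\{0,\ln(\varrho\,\mathbb ER^\alpha)\}}{1-\alpha}.$$

*If $\lambda>0$, the economy is globally stable for $\varrho>\hat\varrho$ and collapses almost surely for $\varrho<\hat\varrho$, where*

$$\hat\varrho:=e^{-(1-\alpha)\lambda}/\mathbb ER^\alpha\in(0,1).$$

A one-sector condition of this kind is due to Mitra and Roy (2023). Corollary 4.2 gives both directions for unbounded shocks, without fixing the functional form of $u$ or $f$. Since $\hat\varrho\to e^{-\lambda}$ as $\alpha\downarrow0$, the bound $e^{-\lambda}$ in Corollary 4.1 cannot in general be lowered without reference to utility.

The existence of a critical discount factor (NRS, Proposition 4.2) does not extend to several sectors.

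**Proposition 4.3** *Let $n\ge1$ and $J\subset\{1,\dots,n\}$. There are two-sector primitives satisfying Assumptions 2.1–4.2, with $u$ bounded and strictly concave and $f_1,f_2$ concave, and there are discount factors $\varrho_1<\dots<\varrho_n$, with the following property. The economy is globally stable at $\varrho_l$ if $l\in J$, and collapses almost surely at $\varrho_l$ if $l\notin J$.*

## 5 Proofs

For $x\in\mathbb R^d_{++}$, the law of $\varepsilon x$ is equivalent to Lebesgue measure on $\mathbb R^d_{++}$. It also depends continuously on $x$ in total variation, as one sees by taking logarithms and using continuity of translations in $L_1$. Both facts are used repeatedly.

### 5.1 Interiority

**PROOF.** [Proof of Proposition 3.1] If $(c,x)\in\Sigma(y)$, then $(c+\tau e_j,x)\in\Gamma(y+\tau e_j)$, so

$$V(y+\tau e_j)-V(y)\ge u(c+\tau e_j)-u(c).\tag{7}$$

Since $y_j=0$ forces $c_j=0$, condition (U1) and Fatou's Lemma show that, for any $x\in\mathbb R^d_+$,

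$$x_j=0\implies[W(x+\tau e_j)-W(x)]/\tau\to\infty\quad(\tau\downarrow0).\tag{8}$$

By (F3) and monotonicity,

$$i\in\Phi(\operatorname{supp}k)\implies f_i(\tau k)\ge\delta\tau\ \text{ for some }\delta>0\text{ and all small }\tau.\tag{9}$$

Let $I:=\operatorname{supp}y$ and $(c,x)\in\Sigma(y)$. Feasibility gives $\operatorname{supp}x\subset\Phi(I)$. We claim that equality holds if $\operatorname{supp}c=I$. If not, take $i\in\Phi(I)$ with $x_i=0$ and move $\tau c$ from consumption to sector $i$. By concavity, utility falls by at most $\tau u(c)$. By (9), the output $x+\delta\tau e_i$ becomes feasible. For small $\tau$ this is an improvement by (8), which proves the claim.

(Part 1) A monotone function of one variable has a finite derivative almost everywhere. By Fubini's Theorem, at almost every $y$ in the face of $I$, the upper right derivative of $V$ in each direction $e_j$, $j\in I$, is finite. At such a point, (7) and (U1) give $\operatorname{supp}c=I$ for every maximizer, so $y$ is regular by the claim. The irregular states of the face are those admitting a maximizer with $x_i=0$ for some $i\in\Phi(I)$. They form a relatively closed set, because $\Sigma$ is locally bounded and has a closed graph.

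(Part 2) If $(c,0)\in\Sigma(y)$, then $(y,0)\in\Sigma(y)$. The claim then gives $\Phi(I)=\emptyset$.

(Part 3) Suppose that $i\in\Phi(I)$ and $x_i=0$. Multiply consumption and all inputs by $1-\tau$, and give $\tau y$ to sector $i$. By differentiability and (9), the output $(1-C\tau)(x+\delta\tau e_i)$ is feasible for small $\tau$. Since $V$ is bounded, the total variation hypothesis shows that $W$ at this output is at least $W(x+\delta\tau e_i)-O(\tau)$. Utility falls by $O(\tau)$, so (8) contradicts optimality. ∎

### 5.2 The policy near the origin

Lemma 3.2 is proved in the appendix. The graph of $\Gamma_0$ is a convex cone, and there is a $\kappa\in(0,1)$ such that

$$(0,\kappa|y|\mathbf 1)\in\Gamma_0(y),\qquad|x|\le|y|/\kappa\ \text{ for all }(c,x)\in\Gamma_0(y).\tag{10}$$

By (T1), for each $\delta\in(0,1)$ and all sufficiently small $y$,

$$(c,x)\in\Gamma_0(y)\Rightarrow(c,(1-\delta)x)\in\Gamma(y),\qquad(c,x)\in\Gamma(y)\Rightarrow(c,(1-\delta)x)\in\Gamma_0(y).\tag{11}$$

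Note also that $U\in\mathscr H_\alpha$. By (U1) and concavity, $u(y)\ge|y|/C$ for $|y|\le1$.

**PROOF.** [Proof of Lemma 3.3] If $b=0$, take $v^*:=h_\theta$. If $b=1$, the right side of (4) defines a contraction of modulus $\varrho r(\alpha)$ on the continuous functions with $|v|\le Ch_\alpha$, normed by $\sup_{y\ne0}|v(y)|/h_\alpha(y)$. It preserves nonnegativity, concavity, monotonicity and homogeneity of degree $\alpha$. Its unique fixed point $v^*$ has these properties and dominates $U$, so $v^*\in\mathscr H_\alpha$.

Put $W^*(x):=\mathbb Ev^*(\varepsilon x)$. If this concave function is affine on a segment $[x,x']$, then

$$v^*(z(x+x')/2)=[v^*(zx)+v^*(zx')]/2$$

for almost every $z$, and hence for every $z\ge0$. Taking $z=e_j$ gives $x_j=x_j'$, because $\theta<1$. So $W^*$ is strictly concave and $\sigma(y)$ is unique. Homogeneity of $\sigma$ follows, and the Maximum Theorem gives continuity.

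Next we prove positivity. Let $(c,x)$ be a maximizer at $y\ne0$. By (10) and convexity, $(1-\delta)(c,x+\tau e_j)\in\Gamma_0(y)$ for $\tau=\delta\kappa|y|/(1-\delta)$. The objective in (4) is homogeneous of degree $\theta$, so optimality requires

$$W^*(x+\tau e_j)-W^*(x)=O(\tau)\quad\text{for every }j.\tag{12}$$

As $W^*(\tau e_j)=\tau^\theta W^*(e_j)$, this rules out $x=0$.

Now suppose also that $y_j=0$. Each sector with $x_i>0$ uses a nonzero input vector containing none of good $j$. Divide an extra amount $\tau e_j$ among these sectors. By (T2), for any $M$ we get $(c,(1+M\tau)x)\in\Gamma_0(y+\tau e_j)$ when $\tau$ is small. Since $W^*(x)>0$, it follows that $[v^*(y+\tau e_j)-v^*(y)]/\tau\to\infty$. This holds at every $y\neq0$ with $y_j=0$. By Fatou's Lemma, (12) therefore fails at any nonzero $x$ with a zero coordinate. Hence $\sigma(y)\in\mathbb R^d_{++}$ for all $y\ne0$.

Finally, let $b=0$ and let $v$ be another solution of the stated kind. Let $M:=\max_\Delta v/v^*$ be attained at $y$, and let $x$ be a maximizing output for $v$ at $y$. Then

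$$Mv^*(y)=\varrho\,\mathbb Ev(\varepsilon x)\le M\varrho\,\mathbb Ev^*(\varepsilon x)\le Mv^*(y).$$

Both inequalities are equalities. The second gives $x=\sigma(y)\in\mathbb R^d_{++}$. The first then gives $v=Mv^*$ almost everywhere, and hence everywhere. ∎

The proof of Proposition 3.2 rests on the following bounds, which take the place of concavity of $V$. Write $\bar V(s):=V(s\mathbf 1)$ and $\bar u(s):=u(s\mathbf 1)$.

**Lemma 5.1** *There are $s_0\in(0,1)$ and $C$ such that*

(i) *$V(y)\le\bar V(|y|)\le CV(y)$ for $|y|\le s_0$;*

(ii) *if $\varrho r(\alpha)<1$, then $\bar V(s)\le C\bar u(s)$ for $s\le s_0$;*

(iii) *$\bar V(s')/s'\le C\bar V(s)/s$ for $0<s\le s_0$ and $s'\ge s$.*

**PROOF.** (i) The first inequality is monotonicity. For small $y$, the output $\kappa|y|\mathbf 1/2$ is feasible by (10) and (11). Hence $V(y)\ge\varrho\,\mathbf P\{\varepsilon\ge2\kappa^{-1}\mathbf 1\}\bar V(|y|)$, and this probability is positive.

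(ii) Since $r$ is continuous on $(0,1)$, we can choose $0<\beta_1<\alpha<\beta_2<1$ and $\delta\in(0,1)$ with

$$q:=\varrho\max_lr(\beta_l)/(1-\delta)<1.$$

By (T3), $\bar u$ is regularly varying at zero with index $\alpha$. Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) therefore gives, for small $s_0$,

$$\bar u(s')\le2\bar u(s)\max_l(s'/s)^{\beta_l},\qquad0<s,s'\le s_0.$$

Take $s_0$ small enough that (i) and (11) also hold for $|y|\le s_0$.

Let $\tilde V$ equal $V$ on $\{|y|\le s_0\}$ and zero elsewhere, so that $V(y)\le\tilde V(y)+C|y|$ for all $y$. Fix $s\le s_0$ and put $g(y):=h_{\beta_1}(y/s)+h_{\beta_2}(y/s)$. For $|y|\le s_0$, an optimal policy satisfies $|S(y)|\le C|y|\le C\bar u(|y|)$, and also $u(y)\le\bar u(|y|)\le C\bar u(s)g(y)$. For such $y$, (3) and (11) give

$$\tilde V(y)\le C\bar u(s)g(y)+\varrho\,\mathbb E\tilde V(\varepsilon S(y)),\qquad\varrho\,\mathbb Eg(\varepsilon S(y))\le qg(y),$$

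with $C$ independent of $s$. By induction, $\tilde V\le C\bar u(s)g/(1-q)+\varrho^n\sup\tilde V$ everywhere, for every $n$. Let $n\to\infty$, take $|y|=s$, and apply (i).

(iii) Since $\bar V(s')/s'$ is bounded on $[s_0,\infty)$, it suffices to treat $s'\le s_0$. If $\varrho r(\alpha)<1$, then (ii) and concavity give

$$\bar V(s')/s'\le C\bar u(s')/s'\le C\bar u(s)/s\le C\bar V(s)/s.$$

Suppose instead that $\varrho r(\alpha)\ge1$, so that $\varrho r(1)>1$. Write $h:=h_1$, and for $y\neq0$ let $x$ attain $(Lh)(y)$. We have $h(\varepsilon x)\le C|\varepsilon|h(y)$. Hence there are $\delta\in(0,1)$, $M>1$ and $\mu>1$, independent of $y$, with

$$\varrho\,\mathbb E\big[h((1-\delta)\varepsilon x);\,|\varepsilon|\le M\big]\ge\mu h(y).$$

If $s_0$ is small and $0<|y|\le s_0$, then (11) gives

$$V(y)\ge\varrho\,\mathbb E\big[V((1-\delta)\varepsilon x);\,|\varepsilon|\le M\big].$$

Comparing the two inequalities, we find a point $y'\ne0$ with

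$$|y'|\le M|y|/\kappa,\qquad V(y')/h(y')\le\mu^{-1}V(y)/h(y).$$

Start at a point $y$ with $|y|=s$, and repeat this step as long as the current point has norm below $s'$. The procedure terminates, since $V/h\ge u/h$ is bounded away from zero on $\{0<|y|\le s_0\}$. The final point $y''$ satisfies $s'\le|y''|\le Ms'/\kappa$ and $V(y'')/h(y'')\le V(y)/h(y)$. By (i),

$$\bar V(s')\le CV(s'y''/|y''|)\le CV(y'')\le Cs'\bar V(s)/s.\qquad∎$$

We now rescale. Define

$$v_s(y):=\frac{V(sy)}{\bar V(s)},\qquad u_s(c):=\frac{u(sc)}{\bar u(s)},\qquad b_s:=\frac{\bar u(s)}{\bar V(s)}\in(0,1],\qquad\Gamma_s(y):=s^{-1}\Gamma(sy).$$

Then (3) becomes

$$v_s(y)=\max_{(c,x)\in\Gamma_s(y)}\{b_su_s(c)+\varrho\,\mathbb Ev_s(\varepsilon x)\}.\tag{13}$$

Lemma 5.1(iii) gives $v_s(y)\le C(1+|y|)$ uniformly in $s\le s_0$. The functions $f_i(s\,\cdot)/s$ converge to $F_i$ locally uniformly. The representation by shares thus shows that $\Gamma_{s_n}(y_n)\to\Gamma_0(y)$ in the Hausdorff metric whenever $s_n\to0$ and $y_n\to y$.

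**Lemma 5.2** *Every sequence $s_n\to0$ has a subsequence along which $b_{s_n}\to\bar b$ and $v_{s_n}\to v$ locally uniformly on $\mathbb R^d_+$. The limit $v$ solves (4) with $\bar b$ in place of $b$. Along this subsequence, if $y_n\to y$, then every limit point of maximizers in (13) at $y_n$ is a maximizer in the limit equation at $y$.*

**PROOF.** Write $v_n:=v_{s_n}$. We first prove equicontinuity at each $y\ne0$. Every $v_n$ is continuous, so failure would give a subsequence and points $y_n,y_n'\to y$ with $v_n(y_n)-v_n(y_n')\ge\eta>0$. We may assume that maximizers $(c_n,x_n)$ at $y_n$ converge to some $(c,x)\in\Gamma_0(y)$.

Fix $\delta\in(0,1)$. By (10) and convexity, $\Gamma_0(y)$ contains $((1-\delta)c,(1-\delta)x+\delta\kappa|y|\mathbf 1)$. This point is a limit of points $(c_n',x_n')\in\Gamma_{s_n}(y_n')$, and $x_n'\ge(1-\delta)x_n$ for large $n$. Let $\varphi_\delta$ be the density of $(1-\delta)\varepsilon$. Using $(c_n',x_n')$ in (13), together with the linear bound on $v_n$, we obtain

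$$\eta\le U(c)-U((1-\delta)c)+C\int(1+|z|)\,|\varphi(z)-\varphi_\delta(z)|\,dz.$$

Since $\mathbb E|\varepsilon|<\infty$, approximation of $\varphi$ by continuous functions of compact support shows that the integral tends to zero with $\delta$. This is a contradiction.

By the Arzelà–Ascoli Theorem, a subsequence converges locally uniformly off the origin to a continuous nondecreasing function $v$. We may assume that $b_{s_n}$ converges too. For fixed $\tau>0$ and large $n$, (13) gives

$$v_n(\tau\mathbf 1)\le u_{s_n}(\tau\mathbf 1)+\varrho\,\mathbb Ev_n(C\tau\varepsilon).$$

Letting $n\to\infty$ and then $\tau\downarrow0$ shows that $\ell:=\lim_{\tau\downarrow0}v(\tau\mathbf 1)$ satisfies $\ell\le\varrho\ell$. So $\ell=0$. With $v(0):=0$, monotonicity makes the convergence locally uniform on all of $\mathbb R^d_+$.

By dominated convergence, $\mathbb Ev_n(\varepsilon x_n)\to\mathbb Ev(\varepsilon x)$ whenever $x_n\to x$. Thus the objectives in (13) converge locally uniformly, and the feasible sets converge in the Hausdorff metric. The remaining claims follow. ∎

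**PROOF.** [Proof of Proposition 3.2] It suffices to show that every limit $(\bar b,v)$ in Lemma 5.2 is a positive multiple of $(b,v^*)$. The first assertion then follows from $v(\mathbf 1)=1$. For the second, take $y_n\to0$, put $s_n:=|y_n|$, and pass to a subsequence with $y_n/s_n\to\omega\in\Delta$. Lemma 5.2 gives $S(y_n)/s_n\to\sigma(\omega)$, while $\sigma(y_n)/s_n\to\sigma(\omega)$ by continuity.

Suppose first that $\varrho r(\alpha)<1$. Lemma 5.1(ii) and (T3) give $\bar b>0$ and $v(y)\le C|y|^\alpha$. By Lemma 3.3, $v/\bar b=v^*$.

Suppose from now on that $\varrho r(\alpha)\ge1$. Let $\mu:=\inf_{y\ne0}v(y)/h_\alpha(y)$. In the limit equation, one option is to consume $\delta y$ and use the rest to attain $(Lh_\alpha)((1-\delta)y)$. Therefore

$$v(y)\ge\bar b\,\delta^\alpha U(y)+\mu(1-\delta)^\alpha h_\alpha(y),$$

and so $\mu\ge\bar b\,\delta^\alpha/C+\mu(1-\delta)$. Dividing by $\delta^\alpha$ and letting $\delta\downarrow0$ gives $\bar b=0$. Thus $v=\varrho Lv$.

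It remains to prove that $v$ is homogeneous of degree $\theta$. We use an extremal argument in the spirit of Choquet and Deny (1960). Let $\mathscr V$ be the set of all limits of $v_s$ along sequences $s\to0$. By Lemma 5.2 it is compact under locally uniform convergence. By Lemma 5.1, every $v\in\mathscr V$ satisfies

$$v(y)\le v(|y|\mathbf 1)\le Cv(y),\qquad\min\{1,\tau\}/C\le v(\tau\mathbf 1)\le C\max\{1,\tau\}.\tag{14}$$

In particular, $v$ is positive off the origin. Since $v_{\tau s}=v_s(\tau\,\cdot)/v_s(\tau\mathbf 1)$, the set $\mathscr V$ is invariant under $v\mapsto v(\tau\,\cdot)/v(\tau\mathbf 1)$ for every $\tau>0$.

Fix $\gamma>1$, and let $K$ be the maximum of $v(\gamma y)/v(y)$ over $\mathscr V\times\Delta$. By invariance, $K$ bounds this ratio for all $v\in\mathscr V$ and all $y\ne0$. Take a maximizing pair $(v,y)$, and let $\gamma x$ attain $(Lv)(\gamma y)$. Then $x\ne0$, $(0,x)\in\Gamma_0(y)$, and

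$$Kv(y)=\varrho\,\mathbb Ev(\gamma\varepsilon x)\le K\varrho\,\mathbb Ev(\varepsilon x)\le Kv(y).$$

Hence $v(\gamma zx)=Kv(zx)$ for almost every $z$, and by continuity for all $z\geq0$. Taking $z$ to be a multiple of $\mathbf 1$ gives $v(\gamma^nx)=K^nv(x)$ for all integers $n$. By (14) and monotonicity,

$$|y'|^\beta/C\le v(y')\le C|y'|^\beta\quad\text{for all }y'\neq0,\qquad\text{where }\gamma^\beta=K.$$

Here $\beta\le1$ by (14), and $\beta>0$ because $v$ is continuous with $v(0)=0$. Part 2 of Lemma 3.2 now gives $\varrho r(\beta)=1$. So $\beta=\theta$ and $K=\gamma^\theta$.

The minimum $K'$ of the ratio is treated in the same way. At a minimizing pair $(v,y)$, let $x$ attain $(Lv)(y)$. Then

$$K'v(y)=v(\gamma y)\ge\varrho\,\mathbb Ev(\gamma\varepsilon x)\ge K'\varrho\,\mathbb Ev(\varepsilon x)=K'v(y),$$

and as before $K'=\gamma^\theta$. Since $\gamma>1$ was arbitrary, every $v\in\mathscr V$ is homogeneous of degree $\theta$. By Lemma 3.3 it is a positive multiple of $v^*$. ∎

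### 5.3 Dynamics

As in NRS, the starting point is an alternative of Foguel type. We use the following known form.

**Lemma 5.3** *Let $P$ be a Markov kernel on an open set $O\subset\mathbb R^d$, with every $P(y,\cdot)$ equivalent to Lebesgue measure on $O$. Then either*

(i) *there is an invariant probability $\psi^*$, and $P^t(y,\cdot)\to\psi^*$ in total variation for every $y\in O$; or*

(ii) *there is a Borel set $B\subset O$ of positive Lebesgue measure with $P^t(y,B)\to0$ for every $y\in O$.*

Such a chain is irreducible and aperiodic. Case (i) is the ergodic theorem for positive chains, and case (ii) covers transient and null recurrent chains (Meyn and Tweedie, 2009, Chapters 8–10, 13 and 18). The exceptional null set of initial states in those theorems is avoided after one step.

**PROOF.** [Proof of Proposition 4.1] Let $n$ be as in Assumption 4.1, and write $x_t:=S(y_t)$. Let $\mathscr G$ be the closed set of pairs $(y,x)$ such that $(c,x)\in\Sigma(y)$ for some $c$.

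If a random vector $\xi$ is independent of $\varepsilon$, then conditionally on $\xi$ the vector $\varepsilon\xi$ has a density on the face of $\operatorname{supp}\xi$. It is therefore almost surely regular. Consequently,

$$(\varepsilon\xi,\xi')\in\mathscr G\ \text{ a.s.}\implies\operatorname{supp}\xi'=\Phi(\operatorname{supp}\xi)\ \text{ a.s.}\tag{15}$$

It follows that $\operatorname{supp}x_n=\Phi^n(\operatorname{supp}x_0)$. Hence $y_{n+1}\in X_0\cup\{0\}$ almost surely, from any initial state. If $y_0\in X$, then $y_{n+1}\in X_0$ almost surely, by the definition of $X$ and Part 2 of Proposition 3.1. The set $X_0$ is absorbing, and Lemma 5.3 applies to the chain restricted to it.

In case (i), we obtain convergence to $\psi^*$ from every state in $X$. Any steady state is concentrated on $X_0$, and so equals $\psi^*$. Invariance shows that $\psi^*$ is equivalent to Lebesgue measure.

In case (ii), fix any $y_0\in\mathbb R^d_+$. Then $\mathbf P\{y_t\in B\}\to0$. For compact $K\subset\mathbb R^d_{++}$,

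$$\mathbf P\{y_{t+1}\in B\}\ge\mathbf P\{x_t\in K\}\min_{x\in K}\mathbf P\{\varepsilon x\in B\},$$

and the minimum is positive. So $\mathbf P\{x_t\in K\}\to0$. This shows that planned output leaves compact subsets of the interior. We must show that all of its coordinates tend to zero.

The laws of $x_t$ are tight by (2). Given any sequence of dates tending to infinity, pass to a subsequence along which $(x_{t-n+j},\varepsilon_{t-n+j})_{j=0}^n$ converges in law to some $(\xi_j,\eta_j)_{j=0}^n$. Each $\eta_j$ has density $\varphi$ and is independent of $\xi_j$. Since $\mathscr G$ is closed, $(\eta_j\xi_j,\xi_{j+1})\in\mathscr G$ almost surely for $j<n$. By (15),

$$\operatorname{supp}\xi_n=\Phi^n(\operatorname{supp}\xi_0)\in\{\emptyset,N\}\quad\text{a.s.}$$

By the Portmanteau Theorem, the law of $\xi_n$ gives no mass to any open set with compact closure in $\mathbb R^d_{++}$. Hence $\xi_n=0$ almost surely. It follows that $x_t\to0$ in probability, and therefore $y_t\to0$ in probability. ∎

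The next two proofs use a logarithmic Lyapunov function corrected for the composition of output. This is a version of the average Lyapunov function method of Benaïm and Schreiber (2019) and the work they build on.

**PROOF.** [Proof of Lemma 4.1] Let $Q$ be the kernel of $\hat y_t/|\hat y_t|$. The set $\sigma(\Delta)$ is compact in $\mathbb R^d_{++}$. For $x,x'$ in this set, the distance $\sup_A|\mathbf P\{\varepsilon x\in A\}-\mathbf P\{\varepsilon x'\in A\}|$ is continuous and less than one, and so is bounded away from one. Therefore $Q$ is a strict contraction on probability measures in total variation, and has a unique invariant probability $\nu$.

The function $g(\omega):=\mathbb E\ln|\varepsilon\sigma(\omega)|$ is continuous, and $Q$ preserves continuity. The series $\chi:=\sum_{t\ge0}(Q^tg-\Lambda)$ thus converges uniformly to a continuous function with $\chi-Q\chi=g-\Lambda$. Setting $H(y):=\ln|y|+\chi(y/|y|)$, we get

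$$\mathbb EH(\varepsilon\sigma(y))=H(y)+\Lambda,\qquad y\ne0.\tag{16}$$

Since $\chi$ is bounded, $\mathbb E\ln|\hat y_t|=t\Lambda+O(1)$. ∎

**PROOF.** [Proof of Proposition 4.2] Fix $y_0\ne0$. By Proposition 3.1, $y_t\ne0$ for all $t$. Put $D(y):=\mathbb EH(\varepsilon S(y))-H(y)$.

By Proposition 3.2, there is an $s_1>0$ such that $S(y)/|y|$ stays in a compact subset of $\mathbb R^d_{++}$ for $0<|y|\le s_1$. The map $x\mapsto\mathbb EH(\varepsilon x)$ is continuous on $\mathbb R^d_{++}$, and $H(sy)=H(y)+\ln s$. Proposition 3.2 and (16) therefore give

$$\lim_{y\to0}D(y)=\Lambda,\qquad\big|H(\varepsilon S(y))-H(y)-\ln|\varepsilon|\big|\le C\ \text{ for }0<|y|\le s_1.\tag{17}$$

(Part 1) We first show that $|S|$ is bounded away from zero on $\{|y|\ge s_1\}$. On this set $u(y)\le C|y|$. For small $s$, investing $sy/|y|$ permits the output $\kappa se_1/2$, and so

$$u(y)+\varrho W(S(y))\ge V(y)\ge u(y)-Cs+\varrho W(\kappa se_1/2).$$

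By (8), we can fix $s$ with $\varrho W(\kappa se_1/2)>Cs$. The bound on $|S|$ follows, since $W$ is continuous and $W(0)=0$.

Let $\Psi:=\max\{-H,0\}$ and $\tilde D(y):=\mathbb E\Psi(\varepsilon S(y))-\Psi(y)$. The bound on $|S|$ and Assumption 4.2 show that $\tilde D$ is bounded above on $\{|y|\ge s_1\}$. For $0<|y|\le s_1$, the increments of $H$ and $\Psi$ are at most $\zeta:=C+\big|\ln|\varepsilon|\big|$ in absolute value, and they sum to zero when $\zeta\le-H(y)$. As $\zeta$ is integrable, $\tilde D$ is bounded above everywhere, and $\tilde D(y)\to-\Lambda$ as $y\to0$.

If the economy were collapsing, we would have $\limsup_t\mathbb E\tilde D(y_t)\le-\Lambda<0$. Then

$$\mathbb E\Psi(y_t)=\Psi(y_0)+\sum_{j<t}\mathbb E\tilde D(y_j)\to-\infty,$$

which is impossible because $\Psi\ge0$. By Proposition 4.1 the economy is globally stable.

(Part 2) Reduce $s_1$ so that $D(y)\le\Lambda/2$ for $0<|y|\le s_1$. Define $Z_t:=\sum_{j<t}(\ln|\varepsilon_j|-\mathbb E\ln|\varepsilon|)$ and

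$$M_t:=\sum_{j<t}\mathbb 1\{|y_j|\le s_1\}\big[H(y_{j+1})-H(y_j)-D(y_j)-(Z_{j+1}-Z_j)\big].$$

By (17), $M_t$ is a martingale whose increments are bounded by a constant independent of $y_0$. The Azuma–Hoeffding inequality gives $\mathbf P\{|M_t|\ge z\}\le2e^{-z^2/(Ct)}$. Summing this bound over $t$, and applying the strong law of large numbers to $Z_t$, we obtain two facts. First, $(M_t+Z_t)/t\to0$ almost surely. Second, there is an $A$, independent of $y_0$, such that with probability at least $1/2$,

$$M_t+Z_t\le A+|\Lambda|t/4\quad\text{for all }t.$$

On this event, $H(y_t)\le H(y_0)+A-|\Lambda|t/4$ up to and including the first date at which $|y_t|>s_1$. If $y_0$ is small enough, there can be no such date, and $y_t\to0$.

Let $p(y)$ be the probability that the path from $y$ converges to zero. We have shown that $p\ge1/2$ near the origin. By (2) and positivity of $\varphi$, this neighborhood is reached in one step with probability bounded away from zero on bounded sets. So $p$ is bounded away from zero on bounded sets.

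By (2) and Fatou's Lemma, $\liminf_t|y_t|<\infty$ almost surely, and hence $\limsup_tp(y_t)>0$. By Lévy's zero–one law, $p(y_t)$ converges almost surely to the indicator of $\{y_t\to0\}$. Therefore $y_t\to0$ almost surely.

Along almost every path, $|y_t|\le s_1$ for all large $t$, so that

$$H(y_t)=\sum_{j<t}D(y_j)+M_t+Z_t+O(1).$$

Dividing by $t$ and using (17) gives the stated rate. ∎

**PROOF.** [Proof of Corollary 4.1] The upper bound follows from (5). For the lower bound, let $(\tilde y_t)$ be a path as in the definition of $\lambda$. Let $(\hat y_t)$ start at $\mathbf 1$ and be driven by the same shocks. Since the graph of $\Gamma_0$ is a convex cone, for $(\tilde c,\tilde x)\in\Gamma_0(\tilde y)$ we have

$$v^*(y+\delta\tilde y)-v^*(y)\ge\varrho\,\mathbb E\big[v^*(\varepsilon\sigma(y)+\delta\varepsilon\tilde x)-v^*(\varepsilon\sigma(y))\big].$$

The function $g:=(v^*)^{1/\theta}$ is quasiconcave, homogeneous of degree one and positive off the origin, and is therefore superadditive. Iterating the last inequality gives

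$$[(1+\delta)^\theta-1]v^*(\mathbf 1)\ge\varrho^t\,\mathbb E\big[(g(\hat y_t)+\delta g(\tilde y_t))^\theta-g(\hat y_t)^\theta\big].$$

Divide by $\theta\delta$ and let $\delta\downarrow0$. By Fatou's Lemma, $v^*(\mathbf 1)\ge\varrho^t\,\mathbb E[g(\hat y_t)^{\theta-1}g(\tilde y_t)]$. Jensen's inequality now gives

$$t\ln\varrho-(1-\theta)\,\mathbb E\ln|\hat y_t|+\mathbb E\ln|\tilde y_t|\le C.$$

Dividing by $t$ and letting $t\to\infty$ proves (6). ∎

**PROOF.** [Proof of Corollary 4.2] By monotonicity, the convergence of $u(sc)/u(s)$ is locally uniform, so Assumption 3.1 holds with $F(k)=ak$. Clearly $\lambda=\mathbb E\ln R$ and $r(\beta)=\mathbb ER^\beta$. If $\varrho r(\alpha)\ge1$, then $\sigma(y)=ay$. Otherwise put $s:=(\varrho r(\alpha))^{1/(1-\alpha)}$. The first order condition shows that $(1-s)^{\alpha-1}y^\alpha$ solves (4), with $\sigma(y)=say$. Now apply (5) and Proposition 4.2. ∎

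**PROOF.** [Proof of Proposition 4.3] The idea is to use rare booms, a different one of which governs investment at each discount factor.

Fix $1/2>\theta_1>\dots>\theta_n>0$, and let $M$ be large. Put $z^0:=(2,1/2)$. Set $z^l:=(2,1/2)$ for $l\in J$ and $z^l:=(1/2,2)$ for $l\in\{1,\dots,n\}\setminus J$. Let $Y$ equal $M^{2\theta_l}z^l$ with probability $M^{-\theta_l^2}$ for $l=1,\dots,n$, and $z^0$ with the remaining probability. Define

$$R:=Y\xi,\qquad\xi:=(e^{\zeta_1/M},e^{\zeta_2/M}),$$

where $\zeta_1,\zeta_2$ are standard normal and $Y,\zeta_1,\zeta_2$ are independent. Let $a:=\mathbb ER$, and define $\varepsilon$ by $R=a\varepsilon$. With $\eta:=1-1/M$, take

$$G(k):=(k_1^\eta+k_2^\eta)^{1/\eta},\qquad f_i(k):=a_i\ln(1+G(k)),\qquad u(c):=\sum_{i=1}^2\frac{\sqrt{c_i}}{1+\sqrt{c_i}}.$$

Assumptions 2.1–4.2 hold, with $F_i=a_iG$ and $\alpha=1/2$.

By superadditivity and homogeneity of $G$, the maximal outputs in $\Gamma_0(y)$ are the vectors $G(y)aw$ with $w\in\Delta$. Hence $G^\beta$ is an eigenfunction of $L$, and

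$$r(\beta)=\max_{w\in\Delta}\mathbb E\,G(wR)^\beta.$$

As $M\to\infty$ we have $G(k)/|k|\to1$ uniformly in $k\neq0$. Therefore, uniformly in $w\in\Delta$,

$$M^{-\theta_l^2}\,\mathbb E\,G(wR)^{\theta_l}=\sum_{j=1}^nM^{-(\theta_j-\theta_l)^2}\,\mathbb E\,G(wz^j\xi)^{\theta_l}+O(M^{-\theta_l^2})\to|wz^l|^{\theta_l}.$$

It follows that $r(\theta_l)\sim2^{\theta_l}M^{\theta_l^2}$. It also follows that the maximizer $w^l$ tends to $e_1$ if $l\in J$, and to $e_2$ if $l\notin J$.

Set $\varrho_l:=1/r(\theta_l)$. For large $M$ we have $\varrho_1<\dots<\varrho_n<1$, and convexity of $\ln r$ gives $\varrho_lr(\alpha)\ge1$. So at $\varrho_l$ the tangent problem has $(b,\theta)=(0,\theta_l)$ and $\sigma(y)=G(y)aw^l$. Then $G(\hat y_{t+1})=G(\hat y_t)G(w^la\varepsilon_t)$, and (5) gives $\Lambda=\mathbb E\ln G(w^lR)$.

The booms contribute $O(M^{-\theta_n^2}\ln M)$ to this expectation. Hence $\mathbb E\ln G(wR)\to\ln|wz^0|$ uniformly on $\Delta$. The exponent at $\varrho_l$ thus tends to $\ln2$ if $l\in J$, and to $-\ln2$ if $l\notin J$. Fix $M$ large and apply Proposition 4.2. ∎

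## A Appendix

**PROOF.** [Proof of Lemma 3.2] (Part 1) Let $\mathscr K$ be the set of continuous, concave, nondecreasing functions that are homogeneous of degree $\beta$ and satisfy $v(\mathbf 1)=1$. Such functions obey $(\min_iy_i)^\beta\le v(y)\le|y|^\beta$. By restriction, $\mathscr K$ is a nonempty, closed, bounded, convex set of continuous functions on $\Delta$.

The operator $L$ is continuous on $\mathscr K$. It preserves continuity, concavity, monotonicity and homogeneity. By (10),

$$|y|^\beta/C\le(Lv)(y)\le C|y|^\beta\quad\text{uniformly in }v\in\mathscr K.$$

So $v\mapsto Lv/(Lv)(\mathbf 1)$ maps $\mathscr K$ continuously into itself.

We check that its image is equicontinuous. Fix $\delta\in(0,1)$, and let $y,y'\in\Delta$ be so close that $\Gamma_0(y)$ and $\Gamma_0(y')$ are within Hausdorff distance $\delta\kappa$. For any output $x$ feasible at $y$, there is an output $x'$ feasible at $y'$ with $|x-x'|\le\delta\kappa$. By (10) and convexity, $(1-\delta)x'+\delta\kappa\mathbf 1$ is feasible at $y'$, and it dominates $(1-\delta)x$. Hence $(Lv)(y')\ge(1-\delta)(Lv)(y)$ for all $v\in\mathscr K$, and likewise with $y$ and $y'$ exchanged.

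Schauder's Theorem now provides a fixed point $h_\beta$. The lower bound on $Lv$ shows that $h_\beta\in\mathscr H_\beta$, and we set $r(\beta):=(Lh_\beta)(\mathbf 1)$.

(Part 2) We have $h_\beta/C\le v\le Ch_\beta$, and $L$ is monotone and positively homogeneous. If $Lv\le\mu v$, then

$$r(\beta)^nh_\beta\le CL^nv\le C^2\mu^nh_\beta$$

for all $n$, so $r(\beta)\le\mu$. The other implication is symmetric.

(Part 3) Put $h_0:=1$. For distinct $\beta,\beta'\in[0,1]$ and $p\in(0,1)$, Hölder's inequality gives

$$L\big(h_\beta^ph_{\beta'}^{1-p}\big)\le r(\beta)^pr(\beta')^{1-p}\,h_\beta^ph_{\beta'}^{1-p}.$$

By Part 2, $r(p\beta+(1-p)\beta')\le r(\beta)^pr(\beta')^{1-p}$. ∎

## References

[1] Benaïm, M. and Schreiber, S.J., 2019, Persistence and extinction for stochastic ecological models with internal and external variables, Journal of Mathematical Biology, 79, 393–431.

[2] Bingham, N.H., Goldie, C.M. and Teugels, J.L., 1987, Regular Variation (Cambridge University Press, Cambridge).

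[3] Boldrin, M. and Montrucchio, L., 1986, On the indeterminacy of capital accumulation paths, Journal of Economic Theory, 40, 26–39.

[4] Brock, W.A. and Majumdar, M., 1978, Global asymptotic stability results for multisector models of optimal growth under uncertainty when future utilities are discounted, Journal of Economic Theory, 18, 225–243.

[5] Brock, W.A. and Mirman, L., 1972, Optimal economic growth and uncertainty: the discounted case, Journal of Economic Theory, 4, 479–513.

[6] Choquet, G. and Deny, J., 1960, Sur l'équation de convolution $\mu=\mu*\sigma$, Comptes Rendus de l'Académie des Sciences, Paris, 250, 799–801.

[7] Dechert, W.D. and Nishimura, K., 1983, A complete characterization of optimal growth paths in an aggregated model with a non-concave production function, Journal of Economic Theory, 31, 332–354.

[8] Howard, R.A. and Matheson, J.E., 1972, Risk-sensitive Markov decision processes, Management Science, 18, 356–369.

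[9] Kamihigashi, T., 2006, Almost sure convergence to zero in stochastic growth models, Economic Theory, 29, 231–237.

[10] Kamihigashi, T., 2007, Stochastic optimal growth with bounded or unbounded utility and with bounded or unbounded shocks, Journal of Mathematical Economics, 43, 477–500.

[11] Kamihigashi, T. and Stachurski, J., 2014, Stochastic stability in monotone economies, Theoretical Economics, 9, 383–407.

[12] Kamihigashi, T. and Stachurski, J., 2026, Stationary distributions in monotone Markov models: theory and applications, arXiv:2604.03979.

[13] Long, J.B. and Plosser, C.I., 1983, Real business cycles, Journal of Political Economy, 91, 39–69.

[14] Ma, Q. and Toda, A.A., 2021, A theory of the saving rate of the rich, Journal of Economic Theory, 192, 105193.

[15] Meyn, S. and Tweedie, R.L., 2009, Markov Chains and Stochastic Stability, 2nd edition (Cambridge University Press, Cambridge).

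[16] Mitra, T. and Roy, S., 2006, Optimal exploitation of renewable resources under uncertainty and the extinction of species, Economic Theory, 28, 1–23.

[17] Mitra, T. and Roy, S., 2023, Stochastic growth, conservation of capital and convergence to a positive steady state, Economic Theory, 76, 311–351.

[18] Nishimura, K., Rudnicki, R. and Stachurski, J., 2006, Stochastic optimal growth with nonconvexities, Journal of Mathematical Economics, 42, 74–96.

[19] Zhang, Y., 2007, Stochastic optimal growth with a non-compact state space, Journal of Mathematical Economics, 43, 115–129.
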